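\documentclass{amsart}
\usepackage{amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Comp}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\matp}[1]{\begin{bmatrix} #1 \end{bmatrix}}

\begin{document}

\title[Many eigenvalues of nonpositive type]{On $H$--selfadjoint random matrices with a growing number of eigenvalues of nonpositive type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $H$--selfadjoint random block matrices of size $\kappa+N$, where $H$ has $\kappa$ negative eigenvalues. The off--diagonal block has centered i.i.d.\ entries of variance $1/N$ and is independent of the $N\times N$ block, whose eigenvalue distribution converges. The $\kappa\times\kappa$ block tends to zero. If $\kappa=o(N)$ and the column lengths of the off--diagonal block tend uniformly to one, then all eigenvalues of nonpositive type converge in probability to a single point. Both conditions are necessary when the diagonal blocks vanish. With a finite fourth moment and a $\kappa\times\kappa$ block of order $\sqrt{\kappa/N}$, these eigenvalues form a cluster of diameter at most of order $(\kappa/N)^{1/6}$, and the exponent is optimal. If, in addition, $\kappa\to\infty$, the limit is nonreal, the matrix is real and the small block is zero or an independent Wigner block, then the cluster obeys an elliptic law without outliers. A complex version is also proved.
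\end{abstract}

\maketitle

\section*{Introduction}

An invertible hermitian matrix $H$ defines the inner product $[f,g]_H=g^*Hf$, and the matrices selfadjoint in this product, those with $X^*H=HX$, are called $H$--selfadjoint. We deal with the pairs
\begin{equation}\label{XH}
H=\matp{-I_\kappa&0\\0&I_N},\qquad X=\matp{A&-B^*\\B&C},
\end{equation}
where $A$ and $C$ are hermitian and $B\in\Comp^{N\times\kappa}$. An eigenvalue $\beta\in\Comp^+\cup\Real$ of $X$ is \emph{of nonpositive type} if it has an eigenvector $f$ with $[f,f]_H\le0$. We denote the set of these eigenvalues by $\Sigma(X)$.

For $\kappa=1$ this set is a single point, and Wojtylak \cite{W} found its limit for large random $X$. Suppose that the three blocks are independent, that $A\to0$, that $\sqrt N B$ has centered i.i.d.\ entries of variance $s^2$, and that the eigenvalue distribution of $C$ converges to $\mu_0$. The main theorem of \cite{W} states that the eigenvalue of nonpositive type converges in probability to the generalized zero of nonpositive type $\beta_0$ of $-z+s^2\hat\mu_0(z)$. The point $\beta_0$ may be real, and may even lie in the support of $\mu_0$. Dividing $X$ by $s>0$, we take $s=1$ throughout.

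Pagacz and Wojtylak gave a combinatorial treatment of the Wigner case with $\kappa=1$ in \cite{PW1}. Their paper \cite{PW2} is the closest to ours. It treats products of a diagonal matrix having several negative entries, not necessarily equal, with a Wigner or Marchenko--Pastur matrix having all moments finite, and it gives rates for the nonreal eigenvalues. The resolvent estimates there need $\kappa$ to grow more slowly than $\sqrt N$, and the eigenvalues are counted for constant $\kappa$. Complex outliers of additive perturbations of fixed rank were studied by Rochet \cite{Rochet}. Huang \cite{Huang} reached rank $o(N)$ for hermitian perturbations and outliers separated from the bulk. For Gaussian matrices with $\kappa$ proportional to $N$, Feinberg and Riser \cite{FR} found by a diagrammatic computation that the nonreal eigenvalues fill two domains uniformly.

We keep the arbitrary block $C$ of \cite{W} and let $\kappa$ depend on $N$. In Theorem \ref{main} we show, still with two moments only, that the whole set $\Sigma(X)$ converges to $\beta_0$, real or not, provided that $\kappa=o(N)$ and the column lengths of $B$ tend uniformly to one. These two conditions are necessary and sufficient for the conclusion to hold for all admissible $A$ and $C$. They are automatic for $\kappa=1$, and the second follows from the first if the fourth moment is finite.

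With a finite fourth moment we obtain in Theorem \ref{rate} an estimate valid for all $N$, $\kappa$ and $C$. If $\norm A$ is of order $\sqrt{\kappa/N}$, it places $\Sigma(X)$ within a distance of order $(\kappa/N)^{1/6}$ from a point determined by the eigenvalues of $C$. No separation from the spectrum of $C$ is needed. Proposition \ref{sharp} shows that the exponent is optimal for every $\kappa=o(N)$, including $\kappa=1$.

Theorem \ref{ellipse} resolves the cluster when $\beta_0$ is nonreal and $\kappa\to\infty$, at any speed $o(N)$. It assumes a finite fourth moment, a real matrix or complex entries with $\E x^2=0$, and a block $A$ that is negligible or semicircular on the scale $\sqrt{\kappa/N}$, with $B$ independent of $(A,C)$. On that scale the eigenvalues fill an explicit, possibly degenerate, ellipse, and none stays outside. For instance, if $HX$ is a real Wigner matrix with finite fourth moment, then
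$$
\max_{\beta\in\Sigma(X)}\Big|\beta-\frac{\ii}{\sqrt2}\Big|=(\sqrt2+o(1))\sqrt{\frac\kappa N}\quad\text{in probability},
$$
see Theorem \ref{wigner}. We prove no limit law for $\kappa$ proportional to $N$, and no fluctuation law for real $\beta_0$.

The proof in \cite{W} uses the qualitative continuity of generalized zeros \cite{LLM}. We replace it by Proposition \ref{onepoint}, which localizes all of $\Sigma(X)$ from the value of the Schur complement at one point. The elliptic law is proved by Girko's hermitization, see \cite{BC}. The known elliptic law \cite{NO} does not apply here, since the entries of the Schur complement are dependent and are not linear in the spectral parameter.

The letters $K,c$ denote positive constants that may change from line to line. We write $\norm\cdot$ for the euclidean and operator norms, $\norm\cdot_2$ for the Hilbert--Schmidt norm, $s_1\ge s_2\ge\cdots$ for singular values, and $M^\circ$ for the matrix $M$ with its diagonal set to zero. \emph{With high probability} (w.h.p.) means with probability tending to one. The symbols $O_P$, $o_P$ refer to boundedness and convergence in probability.

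\section{Zeros of $\mathcal N_1$--functions}

For a finite positive Borel measure $\mu$ on $\Real$ and $z\in\Comp^+\cup\Real$ put
$$
J_\mu(z)=\int\frac{d\mu(t)}{|t-z|^2},\qquad \hat\mu(z)=\int\frac{d\mu(t)}{t-z},
$$
the latter whenever $J_\mu(z)<\infty$. For $a\in\Real$ the function $Q(z)=a-z+\hat\mu(z)$ is a generalized Nevanlinna function of class $\mathcal N_1$. It has exactly one \emph{generalized zero of nonpositive type} (GZNT), see \cite{L} and \cite[Proposition 1]{W}. This is either a zero $z_0\in\Comp^+$, or a point $z_0\in\Real$ at which $Q(z)/(z-z_0)$ has a nontangential limit in $(-\infty,0]$.

For $z\in\Comp^+$ one has
\begin{align}
\IM(z-\hat\mu(z))&=(1-J_\mu(z))\IM z,\label{im}\\
\RE(1-\hat\mu'(z))&=1-J_\mu(z)+2(\IM z)^2\int|t-z|^{-4}d\mu(t).\label{re}
\end{align}
Let $w\in\Comp^+$. The map $z\mapsto w+\hat\mu(z)$ sends the half--plane $\IM z>\IM w/2$ into a compact subset of itself, so it has exactly one fixed point there. Every fixed point in $\Comp^+$ satisfies $\IM z\ge\IM w$. Thus the equation
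$$
z-\hat\mu(z)=w
$$
has a unique solution $z=\omega_\mu(w)$ in $\Comp^+$. By \eqref{im} it satisfies $|\hat\mu'(z)|\le J_\mu(z)<1$. Hence $\omega_\mu$ is holomorphic, and $|\omega_\mu(w)-w|^2\le\mu(\Real)$ by the Cauchy--Schwarz inequality.

This is the subordination function of a free convolution with a semicircle law. It was studied by Biane \cite{Biane}, whose cube root estimate underlies the next proof; for its boundary values see also \cite{BBH}. For $d>0$ and $y\ge0$ let
$$
\Phi(d,y)=\frac d{(y+d^{1/3})^2}.
$$
Then $\Phi(d,y)\le\min(d^{1/3},d/y^2)$, and $\Phi(kd,y)\le k\Phi(d,y)$ for $k\ge1$.

\begin{prop}\label{omega}
Let $\mu(\Real)\le2$. Then $\omega_\mu$ extends continuously to $\Comp^+\cup\Real$ and, with an absolute constant $K$,
\begin{equation}\label{holder}
|\omega_\mu(w)-\omega_\mu(w')|\le d+K\Phi\big(d,\IM\omega_\mu(w)-\IM w\big)\quad\text{if } |w-w'|\le d.
\end{equation}
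If $z\in\Comp^+\cup\Real$ and $a\in\Real$ satisfy
\begin{equation}\label{star}
J_\mu(z)\le1,\qquad z-\hat\mu(z)=a,
\end{equation}
then $z=\omega_\mu(a)$. In particular, $\omega_\mu(a)$ is the GZNT of $a-z+\hat\mu(z)$.
\end{prop}

\begin{proof}
We may assume $\mu\ne0$. Put $g(w)=\omega_\mu(w)-w$ and $h=\IM g$. With $z=\omega_\mu(w)$ we have $h(w)=J_\mu(z)\IM z>0$. Since $J_\mu(z)^2\le2\int|t-z|^{-4}d\mu$, formula \eqref{re} gives $|1-\hat\mu'(z)|\ge h(w)^2$. Therefore
\begin{equation}\label{grad}
|\nabla h|=|g'|=\frac{|\hat\mu'(z)|}{|1-\hat\mu'(z)|}\le h^{-2}.
\end{equation}
So $h^3$ is $3$--Lipschitz and $|h(w)-h(w')|\le(3|w-w'|)^{1/3}$. The gradient estimate for the harmonic function $h$ in the disc with center $w$ and radius $\IM w$ gives $|g'(w)|\le K(\IM w)^{-2/3}$. Integrating along the polygonal path $w$, $w+\ii d$, $w'+\ii d$, $w'$ we get $|g(w)-g(w')|\le Kd^{1/3}$. This yields the continuous extension, and also \eqref{holder} when $h(w)^3\le6d$. If $h(w)^3>6d$, then $h\ge h(w)/2$ on the segment $[w,w']$, and \eqref{grad} gives $|g(w)-g(w')|\le4d/h(w)^2$. This proves \eqref{holder} in $\Comp^+$, and by continuity on the boundary.

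Assume \eqref{star}. For $\eta>0$ we have $J_\mu(z+\ii\eta)<1$. Hence $w_\eta=z+\ii\eta-\hat\mu(z+\ii\eta)$ lies in $\Comp^+$, and $\omega_\mu(w_\eta)=z+\ii\eta$. By dominated convergence $w_\eta\to a$ as $\eta\to0$, so $z=\omega_\mu(a)$.

Finally, the GZNT $z_0$ satisfies \eqref{star}. For $z_0\in\Comp^+$ this follows from \eqref{im}. For real $z_0$ the quotient $\IM Q(z_0+\ii\eta)/\eta=J_\mu(z_0+\ii\eta)-1$ has a nonpositive limit, so $J_\mu(z_0)\le1$ by monotone convergence. The equation in \eqref{star} follows from $Q(z_0+\ii\eta)\to0$.
\end{proof}

\section{$H$--selfadjoint matrices with $\kappa$ negative squares}

Let $X,H$ be as in \eqref{XH}. We recall some facts from \cite{GLR}. The spectrum of $X$ is symmetric about the real axis. The spectral subspace corresponding to $\Comp^+$ is neutral, so its dimension is at most $\kappa$, and all eigenvalues in $\Comp^+$ belong to $\Sigma(X)$. By Pontryagin's theorem, $X$ has a $\kappa$--dimensional nonpositive invariant subspace on which its spectrum lies in $\Comp^+\cup\Real$. Hence $\Sigma(X)\ne\emptyset$, and
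\begin{equation}\label{count}
\Sigma(X)\subset\Comp^+\ \Longrightarrow\ X\text{ has exactly $\kappa$ eigenvalues in }\Comp^+,
\end{equation}
counted with algebraic multiplicity. For nonreal $z$ we have
\begin{equation}\label{schur}
\det(X-z)=\det(C-z)\det Q(z),\qquad Q(z)=A-z+B^*(C-z)^{-1}B.
\end{equation}

For a unit vector $u\in\Comp^\kappa$ let $\mu_u$ be the spectral measure of $C$ at $Bu$. Its mass is $\norm{Bu}^2$, and $u^*Q(z)u=u^*Au-z+\hat\mu_u(z)$. It is a familiar numerical range argument that an eigenvalue of $X$ outside the spectrum of $C$ is a zero of one of these scalar functions. The next lemma keeps track of the type, and holds on the spectrum of $C$ as well.

\begin{lem}\label{compress}
For every $\beta\in\Sigma(X)$ there is a unit vector $u\in\Comp^\kappa$ such that $J_{\mu_u}(\beta)\le1$ and $\beta-\hat\mu_u(\beta)=u^*Au$.
\end{lem}

\begin{proof}
Take an eigenvector with components $u\in\Comp^\kappa$, $u'\in\Comp^N$ such that $\norm{u'}\le\norm u=1$. Then
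$$
Au-B^*u'=\beta u,\qquad (C-\beta)u'=-Bu.
$$
Let $\tau$ be the spectral measure of $C$ at $u'$. The second equation gives $d\mu_u=|t-\beta|^2d\tau$. Hence $J_{\mu_u}(\beta)\le\norm{u'}^2\le1$ and
$$
\hat\mu_u(\beta)=\int(t-\bar\beta)\,d\tau(t)=((C-\beta)u')^*u'=-u^*B^*u'=\beta-u^*Au.\qedhere
$$
\end{proof}

\begin{prop}\label{onepoint}
Let $\mu$ be a probability measure and $0<\delta\le1$. Put $\gamma=\omega_\mu(0)$ and $z_\delta=\omega_\mu(2\ii\delta)$. If
$$
\norm A\le\delta,\qquad\norm B^2\le2,\qquad\norm{B^*(C-z_\delta)^{-1}B-\hat\mu(z_\delta)I_\kappa}\le\delta,
$$
then $|\beta-\gamma|\le K\Phi(\delta,\IM\gamma)$ for all $\beta\in\Sigma(X)$, with an absolute constant $K$.
\end{prop}

\begin{proof}
Since $|\gamma|\le1$, we have $\delta\le4\Phi(\delta,\IM\gamma)$. So \eqref{holder} with $w=0$ gives
\begin{equation}\label{zd}
|z_\delta-\gamma|\le K\Phi(\delta,\IM\gamma)\le K\delta^{1/3}.
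\end{equation}
Let $\beta\in\Sigma(X)$. By Lemma \ref{compress} and Proposition \ref{omega}, $\beta=\omega_{\mu_u}(u^*Au)$ for some unit vector $u$. The point $w=z_\delta-\hat\mu_u(z_\delta)$ satisfies $|w-2\ii\delta|\le\delta$. Consequently $w\in\Comp^+$, $z_\delta=\omega_{\mu_u}(w)$ and $|w-u^*Au|\le4\delta$. Applying \eqref{holder} to $\mu_u$ we obtain
$$
|\beta-z_\delta|\le4\delta+K\Phi(\delta,y),\qquad y=\IM z_\delta-\IM w\ge0.
$$
By \eqref{zd}, $\IM\gamma\le y+K\delta^{1/3}$. Hence $\Phi(\delta,y)\le K\Phi(\delta,\IM\gamma)$, and the triangle inequality ends the proof.
\end{proof}

\section{Random matrices and quadratic forms}

Let $X_N,H_N$ be of the form \eqref{XH}, with a deterministic $\kappa=\kappa_N\ge1$ and random blocks $A_N,B_N,C_N$. Let $\nu_N$ be the empirical eigenvalue distribution of $C_N$. We use the following assumptions.
\begin{itemize}
\item[(R0)] $\norm{A_N}\to0$ in probability.
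\item[(R1)] $B_N=N^{-1/2}\Xi$, where $\Xi=[x_{ij}]$ is independent of $C_N$ and its entries are independent copies of a fixed variable $x$ with $\E x=0$, $\E|x|^2=1$.
\item[(R2)] $\nu_N$ tends weakly in probability to a deterministic probability measure $\mu_0$.
\item[(R3)] $\kappa/N\to0$, and the columns $\xi_1,\dots,\xi_\kappa$ of $\Xi$ satisfy
$$\max_{j}\big|N^{-1}\norm{\xi_j}^2-1\big|\to0\quad\text{in probability}.$$
\end{itemize}
For bounded $\kappa$, (R3) is the law of large numbers. If $\E|x|^q<\infty$ with $2<q\le4$, the von Bahr--Esseen inequality gives $\E\big|\norm{\xi_1}^2-N\big|^{q/2}\le KN$. A union bound then shows that (R3) holds for all $\kappa=o(N^{q/2-1})$.

For $F\in\Comp^{N\times N}$ put
$$
Z(F)=\frac{\Xi^*F\Xi-(\tr F)I_\kappa}{\sqrt{N\kappa}},\quad\text{so that}\quad B_N^*FB_N=\frac{\tr F}NI_\kappa+\sqrt{\frac\kappa N}\,Z(F).
$$
Let $\Gamma$ be an $N\times\kappa$ matrix, independent of $\Xi$, with i.i.d.\ centered Gaussian entries whose real and imaginary parts have the same covariance matrix as those of $x$. Define $Z_\Gamma(F)$ by putting $\Gamma$ in place of $\Xi$. Suppose that $F$ is deterministic and
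\begin{equation}\label{size}
\norm F_2^2\le N,\qquad\norm F^2\le N/\kappa.
\end{equation}
For a unit vector $u$ the coordinates of $\Gamma u$ are independent Gaussians of variance one. The Hanson--Wright inequality \cite{HW} gives $\Prob(|u^*Z_\Gamma(F)u|>t)\le4e^{-c\kappa t}$ for $t\ge1$. A union bound over a $1/8$--net of the sphere, with at most $17^{2\kappa}$ points, yields
\begin{equation}\label{gauss}
\Prob(\norm{Z_\Gamma(F)}>t)\le e^{-c\kappa t},\qquad t\ge K.
\end{equation}

In the next two lemmas $\E|x|^4<\infty$, the constants depend only on this moment, and $F$ is deterministic. Expanding the moments one gets, for a fixed vector $y$ and i.i.d.\ centered pairs $(a_i,b_i)$,
\begin{equation}\label{mom}
\E|\xi_j^*y|^4\le K\norm y^4,\qquad
\Var\sum_{i,k}F_{ik}\bar a_ib_k\le K\norm F_2^2\big(\E|a_1|^4\,\E|b_1|^4\big)^{1/2}.
\end{equation}
We write $\mathcal L(Y)=\left[\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right]$; its eigenvalues are $\pm s_k(Y)$. We compare $\Xi$ with $\Gamma$ by Gaussian interpolation, cf.\ \cite{LP}. It is important that the traces below are not normalized, so that they detect a single singular value.

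\begin{lem}\label{compare}
Let $M\in\Comp^{\kappa\times\kappa}$ be deterministic, let $\rho=\norm F\sqrt{\kappa/N}$, and let $\phi(t)=\int e^{\ii\tau t}\check\phi(\tau)d\tau$ belong to $C_c^\infty(\Real)$. Then
\begin{multline*}
\big|\E\tr\phi(\mathcal L(M+Z(F)^\circ))-\E\tr\phi(\mathcal L(M+Z_\Gamma(F)^\circ))\big|\\
\le K\frac{\norm F_2^2}N\int(\rho|\tau|^3+\rho^2\tau^4)|\check\phi(\tau)|\,d\tau.
\end{multline*}
\end{lem}

\begin{proof}
It is enough to treat $f(\Xi)=\tr e^{\ii\tau L}$, where $L=\mathcal L(M+Z(F)^\circ)$. Let $D_{ij}^kf$ be its $k$--th derivative in the entry $x_{ij}\in\Real^2$. Put
$$
y_i=\frac{\Xi^*Fe_i}{\sqrt{N\kappa}},\quad y_i'=\frac{\Xi^*F^*e_i}{\sqrt{N\kappa}},\quad \ell_i=\norm{y_i}+\norm{y_i'},\quad P_j=I-e_je_j^*.
$$
Adding $h$ to $x_{ij}$ adds $\bar he_j(P_jy_i')^*+h(P_jy_i)e_j^*$ to $Z(F)^\circ$, and the vectors $P_jy_i$, $P_jy_i'$ do not depend on $x_{ij}$. Thus $L$ is real--affine in $x_{ij}$. Its increment is a sum of four rank one matrices with coefficients $h$ or $\bar h$. Each is formed from one coordinate vector, $(e_j,0)$ or $(0,e_j)$, and one of the vectors $(P_jy_i,0)$, $(0,P_jy_i')$.

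By Duhamel's formula, $D^k_{ij}f$ is $(\ii\tau)^k$ times an average of traces $\tr(U_1\Delta_1\cdots U_k\Delta_k)$. Here the $\Delta_l$ are increments as above and $U_l=e^{\ii\tau t_lL}$, the averaging measure being independent of $i,j$. Each trace splits into $4^k$ products of $k$ scalar products. This gives
$$
\sup_{x_{ij}}\norm{D^4_{ij}f}\le K\tau^4\ell_i^4.
$$
For $k=3$ each product contains three coordinate vectors. As three is odd, one of its factors pairs a coordinate vector with a vector of the other kind, and the product of the other two factors is at most $\ell_i^2$ in modulus. A typical mixed factor satisfies
$$
|(e_j,0)^*U_l(P_jy_i,0)|\le|(e_j,0)^*U_l(y_i,0)|+|e_j^*y_i|.
$$
Since $U_l$ is unitary and is the same for all $j$, the sum of the right hand side over $j$ is at most $2\sqrt\kappa\,\ell_i$. Hence
$$
\sum_j\norm{D^3_{ij}f}\le K|\tau|^3\sqrt\kappa\,\ell_i^3.
$$

Now evaluate everything at $\Xi_t=\sqrt t\,\Xi+\sqrt{1-t}\,\Gamma$. Let $q\in\Real^2$ be its $(i,j)$ entry and $\dot q=dq/dt$. Then $\E\dot q=0$, $\E\,q\otimes\dot q=0$, and $\E|q|^k|\dot q|\le Km(t)$ for $k\le3$, where $m(t)=t^{-1/2}+(1-t)^{-1/2}$. We have $\frac d{dt}\E f(\Xi_t)=\sum_{ij}\E D_{ij}f[\dot q]$. Expand $D_{ij}f$ in $q$ around $0$, up to the quadratic term. By independence, the constant and linear terms contribute nothing. For the quadratic term we use
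$$
\norm{D^3_{ij}f|_{q=0}}\le\norm{D^3_{ij}f(\Xi_t)}+|q|\sup_{x_{ij}}\norm{D^4_{ij}f},
$$
where the supremum is independent of $q$. The same supremum bounds the remainder. Therefore
$$
\Big|\frac d{dt}\E f(\Xi_t)\Big|\le Km(t)\sum_i\big(|\tau|^3\sqrt\kappa\,\E\ell_i^3+\tau^4\kappa\,\E\ell_i^4\big).
$$
By \eqref{mom}, $\E\ell_i^4\le Kr_i^4/N^2$, where $r_i^2=\norm{Fe_i}^2+\norm{F^*e_i}^2$. It remains to use $r_i^2\le2\norm F^2$ and $\sum r_i^2=2\norm F_2^2$, and to integrate over $t\in(0,1)$.
\end{proof}

\begin{lem}\label{normZ}
{\rm(i)} If \eqref{size} holds, then $\Prob(\norm{Z(F)}>t)\le Kt^{-2}$ for all $t>0$.

{\rm(ii)} If $\kappa\to\infty$ and $\norm{F_N}\le1$, then $\norm{Z(F_N)-Z(F_N)^\circ}\to0$ in probability.
\end{lem}

\begin{proof}
(i) We may assume that $t$ is large. By \eqref{mom}, $\E\sum_j|Z(F)_{jj}|^2\le K$, which takes care of the diagonal. Choose a smooth $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. Lemma \ref{compare} with $\phi=\chi(\cdot/t)$ gives
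\begin{align*}
\Prob(\norm{Z(F)^\circ}>2t)&\le\E\tr(1-\phi)(\mathcal L(Z(F)^\circ))\\
&\le2\kappa\,\Prob(\norm{Z_\Gamma(F)^\circ}>t)+Kt^{-3}.
\end{align*}
Now use $\norm{Z_\Gamma(F)^\circ}\le2\norm{Z_\Gamma(F)}$ and \eqref{gauss}.

(ii) Write $x=x'+x''$ with centered summands, $x'$ bounded and $\E|x''|^4\le\eps^4\le1$. Accordingly $\sqrt\kappa\,Z(F_N)_{jj}=q_j'+q_j''$, where $q_j'$ is the centered form built from $x'$ alone. The Hanson--Wright inequality gives $\E|q_j'|^4\le K_\eps$, with $K_\eps$ depending on the bound for $x'$, and \eqref{mom} gives $\E|q_j''|^2\le K\eps^2$. Thus
$$
\Prob(\max_j|Z(F_N)_{jj}|>2\eta)\le K_\eps\kappa^{-1}\eta^{-4}+K\eps^2\eta^{-2}.
$$
Let $N\to\infty$ and then $\eps\to0$.
\end{proof}

We return to entries with two moments. Let $\Lambda(M)$ be the largest length of a row or column of $M$. Seginer's theorem \cite{Seginer} states that $\E\norm M\le K\,\E\Lambda(M)$, with an absolute constant, for every rectangular matrix with centered i.i.d.\ entries. For complex entries one applies it to the real and imaginary parts.

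\begin{prop}\label{two}
Assume {\rm(R1)} and {\rm(R3)}. If $F_N$ is independent of $B_N$ and $\norm{F_N}\le1$, then
$$
\norm{B_N^*F_NB_N-N^{-1}(\tr F_N)I_\kappa}\to0\quad\text{in probability}.
$$
\end{prop}

\begin{proof}
Fix $\eps\in(0,1)$ and $\lambda$ such that $\E|x|^21_{|x|>\lambda}\le\eps^2/4$. Let $\Xi'$ and $\Xi''$ have the entries $x_{ij}1_{|x_{ij}|\le\lambda}$ and $x_{ij}1_{\lambda<|x_{ij}|\le\eps\sqrt N}$. By Hoeffding's inequality, w.h.p.\ all columns of $\Xi'$ have squared length at least $(1-\eps^2/2)N$. By (R3), w.h.p.\ all columns of $\Xi-\Xi'$ then have length at most $\eps\sqrt N$.

The same holds for the rows. Indeed, let $\pi_N$ be the probability that $\kappa$ given entries of $\Xi-\Xi'$ form a vector of length at most $\eps\sqrt N$. The columns contain $\kappa\lfloor N/\kappa\rfloor\ge N/2$ disjoint groups of $\kappa$ entries. Hence $\pi_N^{N/2}\to1$, and so $\pi_N^N\to1$.

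It follows that w.h.p.\ $\Xi=\Xi'+\Xi''$ and $\Lambda(\Xi'')\le\eps\sqrt N$. The function $\Lambda$ is convex and $1$--Lipschitz for $\norm\cdot_2$, and the entries of $\Xi''$ are bounded by $\eps\sqrt N$. By Talagrand's inequality \cite{Tal}, the mean and the median of $\Lambda(\Xi'')$ differ by at most $K\eps\sqrt N$. Also $\Lambda(\E\Xi'')\le\eps\sqrt N$. Seginer's theorem now gives, for large $N$,
$$
\E\norm{\Xi''-\E\Xi''}\le K\eps\sqrt N
$$
with an absolute constant. Moreover,
$$
\norm{\E\Xi'+\E\Xi''}=\sqrt{N\kappa}\,\big|\E x1_{|x|>\eps\sqrt N}\big|\le\sqrt\kappa/\eps=o(\sqrt N).
$$
So $B'=N^{-1/2}(\Xi'-\E\Xi')$ satisfies $\norm{B_N-B'}\le2\sqrt\eps$ with probability at least $1-K\sqrt\eps-o(1)$.

The entries of $\Xi'$ are bounded and have a variance $\sigma^2\in[1-\eps^2/2,1]$. Lemma \ref{normZ}(i), applied conditionally on $F_N$, shows that $B'^*F_NB'-\sigma^2N^{-1}(\tr F_N)I_\kappa$ tends to zero in norm, in probability. The same argument with $F_N=I$ gives $\norm{B'}\le2$ w.h.p. Letting $\eps\to0$ we get the claim.
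\end{proof}

\section{Singular values of the Schur complement}\label{sSV}

This section prepares the elliptic law. Throughout it we assume (R1) and
\begin{itemize}
\item[(R4)] $\kappa\to\infty$, $\kappa/N\to0$, $\E|x|^4<\infty$, and either $x$, $A_N$, $C_N$ are real (the \emph{real case}), or $\E x^2=0$ (the \emph{complex case}).
\end{itemize}
A sequence of hermitian $\kappa\times\kappa$ matrices is called \emph{$r$--semicircular}, $r\ge0$, if, in probability, its norm tends to $2r$ and its eigenvalue distribution tends to the centered semicircle law of variance $r^2$. For $r=0$ this means that the norm tends to zero.

For $v>0$ and $p\in\Comp$ with $|p|\le v$, let $\mathcal E(v,p)$ be the image of the closed unit disc under the map
$$
w\mapsto(vw+p\bar w)/\sqrt v,
$$
and let $\mathcal U(v,p)$ be the image of the uniform law on the disc. This is the uniform law on an ellipse if $|p|<v$, and a semicircle law on a segment if $|p|=v$.

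Let $G_0,G_1,\dots$ be independent $1$--semicircular GOE matrices in the real case, and GUE matrices in the complex case. The law of $\sum c_lG_l$ depends only on $v=\sum|c_l|^2$ and $p=\sum c_l^2$. We realize it as $G(v,p)=c_1G_1+c_2G_2$ with $c_1,c_2$ continuous in $(v,p)$, by taking the square root of the Gram matrix of $(\RE c_l)$ and $(\IM c_l)$.

We use two known results. Let $g=c_1S_1+c_2S_2$, where $S_1,S_2$ are free standard semicircular elements. First, normalized traces and norms of polynomials in $G_1,G_2$ converge almost surely to those of the same polynomials in $S_1,S_2$, see \cite{HT,Schultz}. Second, the spectrum of $g$ is $\mathcal E(v,p)$ and its Brown measure is $\mathcal U(v,p)$. This is due to Larsen, see \cite[Section 5]{BL}; a rotation reduces it to real $p$, and for $|p|=v$ the element is normal. Consequently, for each $\zeta\in\Comp$ the matrices $T_N=G(v,p)$ have the following properties.
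\begin{itemize}
\item[(a)] The empirical distribution of the singular values of $T_N-\zeta$ tends weakly in probability to the law $\varrho_\zeta$ of $|g-\zeta|$, for which
$$\int\log t\,d\varrho_\zeta(t)=\int\log|w-\zeta|\,d\,\mathcal U(v,p)(w).$$
\item[(b)] If $\zeta\notin\mathcal E(v,p)$, then $s_\kappa(T_N-\zeta)\ge c_\zeta$ w.h.p., for some $c_\zeta>0$.
\end{itemize}

\begin{prop}\label{global}
Let $C_N$ be deterministic and satisfy {\rm(R2)}. Let $\tilde A_N$ be deterministic and $r$--semicircular, and real in the real case. Let $z_0\in\Comp^+$ and $R=(C_N-z_0)^{-1}$. Then $T_N=\tilde A_N+Z(R)$ satisfies {\rm(a)} and {\rm(b)} with
$$
v=r^2+J_{\mu_0}(z_0),\qquad p=r^2+\hat\mu_0'(z_0).
$$
\end{prop}

\begin{proof}
\emph{Gaussian entries.} Since $\Gamma$ is invariant under orthogonal, respectively unitary, transformations on both sides, we may take $C_N$ diagonal and conjugate $\tilde A_N$ by an independent Haar matrix. Approximate $(t-z_0)^{-1}$ within $\eps$, uniformly on $\Real$, by a step function with values $f_l$ on finitely many intervals $\Delta_l$, $l\ge1$, whose endpoints are not atoms of $\mu_0$. By \eqref{gauss}, this changes $Z_\Gamma(R)$ by at most $K\eps$ in norm w.h.p. Let $N_l=N\nu_N(\Delta_l)$. If $\mu_0(\Delta_l)=0$, then $N_l=o(N)$, and by \eqref{gauss} the interval contributes $o_P(1)$. The other intervals contribute
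$$
\sum_lf_l\sqrt{N_l/N}\,W_l,\qquad W_l=(\Gamma_l^*\Gamma_l-N_l)/\sqrt{N_l\kappa},
$$
where the $\Gamma_l$ are independent Gaussian $N_l\times\kappa$ matrices.

Each $W_l$ is $1$--semicircular, cf.\ \cite{BY}. Indeed, by \cite{DE} the singular values of $\Gamma_l$ have the law of those of a bidiagonal $\kappa\times\kappa$ matrix with scaled $\chi$--distributed entries. These entries are, uniformly in $k$, within $O_P(\sqrt{\log\kappa})$ of $\sqrt{N_l-k+1}$ on the diagonal and of $\sqrt{\kappa-k}$ off it. So the ordered eigenvalues of $W_l$ are within $o_P(1)$ of those of the Jacobi matrix with zero diagonal and off--diagonal entries $\sqrt{1-k/\kappa}$. That matrix has norm at most $2$, and its moments tend to those of the semicircle law.

We now use a coupling as in \cite{CM}. The ordered eigenvalues of two $1$--semicircular sequences differ uniformly by $o_P(1)$. Keep the Haar distributed eigenvectors of $W_l$, and replace its eigenvalues by those of an independent GOE or GUE matrix. This produces independent $G_l$ with $\norm{W_l-G_l}=o_P(1)$. In the same way the conjugated $\tilde A_N$ is within $o_P(1)$ of $rG_0$. Hence our matrix is w.h.p.\ within $K\eps$ of
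$$
rG_0+\sum_lf_l\sqrt{\mu_0(\Delta_l)}\,G_l.
$$
This has the law of $G(v_\eps,p_\eps)$, and $(v_\eps,p_\eps)\to(v,p)$ as $\eps\to0$. Singular values are $1$--Lipschitz in the operator norm, so (a) and (b) follow.

\emph{General entries.} We return to the original $C_N$ and $\tilde A_N$. By Lemma \ref{normZ}(ii) we may delete the diagonals of both $Z(R)$ and $Z_\Gamma(R)$. For fixed $\phi$ and $M=\tilde A_N-\zeta$ the bound in Lemma \ref{compare} tends to zero. This gives (a) for the expected distributions. A change of one column of $\Xi$ is a perturbation of rank at most $4$ of $\mathcal L(M+Z(R)^\circ)$, so it changes $\kappa^{-1}\tr\phi$ by $O(1/\kappa)$. By the Efron--Stein inequality the variance is $O(1/\kappa)$, and (a) follows.

Let $\zeta\notin\mathcal E(v,p)$. We know that $s_\kappa(M+Z_\Gamma(R)^\circ)\ge3c_1$ w.h.p.\ for some $c_1>0$. As a function of $\Gamma$, this singular value is $K/\sqrt\kappa$--Lipschitz on the set $\norm\Gamma\le3\sqrt N$, whose complement has probability at most $e^{-c\kappa}$ by \eqref{gauss}. Gaussian concentration, applied to a Lipschitz extension, gives
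$$
\Prob\big(s_\kappa(M+Z_\Gamma(R)^\circ)\le2c_1\big)\le Ke^{-c\kappa}.
$$
Take $1_{[-c_1,c_1]}\le\phi\le1_{[-2c_1,2c_1]}$ in Lemma \ref{compare}. Then
$$
\Prob\big(s_\kappa(M+Z(R)^\circ)\le c_1\big)\le K\kappa e^{-c\kappa}+o(1),
$$
which proves (b).
\end{proof}

Inside the ellipse we need lower bounds for small singular values. The next lemma combines the decoupling of \cite{CTV} with a Lindeberg replacement as in \cite{MOO}. It uses the Carbery--Wright inequality \cite{CW}: a real quadratic polynomial $W$ in Gaussian variables with $\E W^2=1$ satisfies $\Prob(|W|\le t)\le K\sqrt t$.

\begin{lem}\label{anti}
Let $D\in\Comp^{N\times N}$, with $D=D^\top$ in the real case. Suppose that $\norm{D^\circ}_2=1$ and $\Lambda(D^\circ)\le\eta$. Then for every real--affine $\ell:\Comp^N\to\Comp$ and $t>0$
$$
\Prob\big(|\xi_1^*D\xi_1+\ell(\xi_1)|\le t\big)^4\le K(\sqrt t+\eta t^{-3}).
$$
\end{lem}

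\begin{proof}
Averaging over partitions, we find a partition $\mathcal I\cup\mathcal J$ of the indices with $\sum_{i\in\mathcal I,k\in\mathcal J}(|D_{ik}|^2+|D_{ki}|^2)\ge1/2$. Take two independent copies of each of the two parts of $\xi_1$. By the Cauchy--Schwarz inequality, used twice, the left hand side is at most the probability that the event holds for all four combinations. Taking the alternating sum, we bound this by $\Prob(|W|\le4t)$, where
$$
W=\sum_{i\in\mathcal I,\,k\in\mathcal J}(D_{ik}\bar y_iy_k+D_{ki}\bar y_ky_i)
$$
and the $y_i$ are independent differences of two copies of $x$. We have $\E|W|^2\ge2$, by symmetry of $D$ in the real case and by $\E y_i^2=0$ in the complex case.

Take a smooth $\psi$ with $1_{|w|\le4t}\le\psi\le1_{|w|\le8t}$ and third derivatives at most $Kt^{-3}$. Replace the $y_i$ one by one by Gaussians with the same real covariance. Since $W$ is real--affine in $y_i$, Taylor's formula and \eqref{mom} show that the $i$--th step changes $\E\psi(W)$ by at most $Kt^{-3}r_i^3$, where $r_i^2=\sum_{k\ne i}(|D_{ik}|^2+|D_{ki}|^2)$. The total change is at most $K\eta t^{-3}$, and $\E|W|^2$ is unchanged. Finally, apply the Carbery--Wright inequality to whichever of $\RE W$, $\IM W$ has the larger second moment.
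\end{proof}

In the following proof, Step 1 adapts an argument of Tao and Vu \cite{TV}. Steps 2 and 3 follow the scheme of Rudelson and Vershynin \cite{RV,V}.

\begin{prop}\label{small}
Let $M=M_N$ and $F=F_N$ be deterministic with bounded norms, and let $\liminf\norm F_2^2/N>0$. In the real case let $M=M^\top$ and $F=F^\top$. Then there is $c>0$ such that w.h.p.\ the matrix $Y=M+Z(F)$ satisfies
$$
s_\kappa(Y)\ge\kappa^{-4},\qquad s_{\kappa-k}(Y)\ge ck/\kappa\quad\text{for all }\kappa^{3/4}\le k<\kappa.
$$
\end{prop}

\begin{proof}
Put $V=FB_N$ and $V'=F^*B_N$. For $S\subset\{1,\dots,\kappa\}$ let $V_S,V_S'$ consist of the columns with indices in $S$. For $j\notin S$ the parts of the $j$--th row and column of $Y$ indexed by $S$ are
\begin{equation}\label{rowcol}
Y_{jS}=M_{jS}+\kappa^{-1/2}\xi_j^*V_S,\qquad Y_{Sj}=M_{Sj}+\kappa^{-1/2}V_S'^*\xi_j.
\end{equation}
Let $\eta=(\kappa/N)^{1/8}$. Let $\mathcal G_S$ be the event that the singular values of $V_S$ and $V_S'$ lie in $[c_0,1/c_0]$ and all their rows have length at most $\eta$. It depends only on $(\xi_k)_{k\in S}$ and contains $\mathcal G=\mathcal G_{\{1,\dots,\kappa\}}$.

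For small $c_0$ the event $\mathcal G$ holds w.h.p. The claim on singular values follows from Lemma \ref{normZ}(i) for $F^*F$ and $FF^*$. The squared length of a row is a sum of $\kappa$ independent terms, and has mean at most $K\kappa/N$ and variance at most $K\kappa/N^2$. So some row is longer than $\eta$ with probability at most $K\kappa/(N\eta^4)\to0$.

\emph{Step 1: intermediate singular values.} Let $1\le m\le\kappa/4$ and consider the first $\kappa-m$ columns of $Y$. Let $d_j$ be the distance of the $j$--th one from the span of the others. Put $S=\{1,\dots,\kappa\}\setminus\{j\}$. Deleting the $j$--th coordinate we get $d_j\ge\norm{PY_{Sj}}$, where $P$ is an orthogonal projection of rank $m$ depending only on $(\xi_k)_{k\in S}$.

Condition on these vectors, on the event $\mathcal G_S$. By \eqref{rowcol}, $\kappa\norm{PY_{Sj}}^2=\norm{b+PV_S'^*\xi_j}^2$ with a fixed vector $b$. The mean of this variable is $\norm b^2+\norm{V_S'P}_2^2\ge c_0^2m$. By \eqref{mom} and $\norm{V_S'}\le1/c_0$, its variance is at most $K$ times its mean. Thus $\Prob(d_j^2<cm/\kappa,\ \mathcal G)\le K/m$.

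By Markov's inequality, on $\mathcal G$ and outside an event of probability $K\kappa/m^2$, at most $m$ indices have $d_j^2<cm/\kappa$. Form a matrix $Y'$ from $\kappa-2m$ of the other columns. The sum $\sum s_k(Y')^{-2}$ equals the sum of the inverse squared distances of each column of $Y'$ from the span of the rest \cite{TV}. These distances are at least $d_j$, so the sum is at most $\kappa^2/(cm)$. Hence
$$
s_{\kappa-3m}(Y)\ge s_{\kappa-3m}(Y')\ge\sqrt c\,m/\kappa.
$$
Use this for all powers of two $m\in[\kappa^{3/4}/8,\kappa/4]$. The exceptional probabilities add up to $O(\kappa^{-1/2})$. Choosing $m\in(k/8,k/4]$ we get the second assertion.

\emph{Step 2: reduction to distances.} By Fubini's theorem there is a number in $(0,\kappa^{-4})$ whose addition to the diagonal of $M$ makes all principal submatrices of $Y$ almost surely invertible. We make this change and show that $s_\kappa(Y)>\kappa^{-3}$ w.h.p. Since $\norm Y=O_P(1)$, it is enough to work on $\mathcal G'=\mathcal G\cap\{\norm Y\le L\}$ for an arbitrary fixed $L\ge1$.

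Let $u$ be a unit vector supported on $S$, where $|S|\le\kappa/2$. Condition on $(\xi_k)_{k\in S}$, on the event $\mathcal G_S$. By \eqref{rowcol} the variables $\sqrt\kappa\,(Yu)_j$, $j\notin S$, are independent. Their second moments are at least $c_0^2$, and their fourth moments are at most $K$ times the squared second ones. By the Paley--Zygmund inequality each has modulus at least $c_0/2$ with probability at least $c$. Hoeffding's inequality gives constants $c_1,c_2\in(0,1)$ such that
$$
\Prob(\norm{Yu}\le2c_1,\ \mathcal G)\le e^{-c_2\kappa}.
$$
The unit vectors with at most $\alpha\kappa$ nonzero coordinates have a $c_1/L$--net with at most $\binom\kappa{\lfloor\alpha\kappa\rfloor}(3L/c_1)^{2\alpha\kappa}$ points. This is at most $e^{c_2\kappa/2}$ for a small $\alpha=\alpha(L)$. So on $\mathcal G'$, outside an event of probability $o(1)$, all such vectors satisfy $\norm{Yu}\ge c_1$.

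In that case a unit vector $u$ with $\norm{Yu}\le\kappa^{-3}$ has more than $\alpha\kappa$ coordinates with $|u_j|\ge1/\kappa$, because removing the smaller ones changes $u$ by at most $\kappa^{-1/2}$. Let $d_j$ now be the distance of the $j$--th column of $Y$ from the span of all the others. Since $|u_j|d_j\le\norm{Yu}$, Markov's inequality gives
\begin{equation}\label{dist}
\Prob(s_\kappa(Y)\le\kappa^{-3},\ \mathcal G')\le o(1)+\alpha^{-1}\max_j\Prob(d_j\le\kappa^{-2},\ \mathcal G').
\end{equation}

\emph{Step 3: one distance.} Let $S=\{1,\dots,\kappa\}\setminus\{j\}$. Condition on $(\xi_k)_{k\in S}$, on the event $\mathcal G_S\cap\{\norm{Y_{SS}}\le L\}$. Put $G=Y_{SS}^{-1}$ and $h=\norm G_2\ge\sqrt{\kappa-1}/L$. The functional $(1,-Y_{jS}G)$ annihilates the columns indexed by $S$, so
$$
d_j=\frac{|Y_{jj}-Y_{jS}GY_{Sj}|}{(1+\norm{Y_{jS}G}^2)^{1/2}}.
$$
On $\mathcal G'$ the denominator is at most $2Lh$. By \eqref{rowcol}, the inequality $d_j\le\kappa^{-2}$ then implies
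\begin{equation}\label{form}
|\xi_j^*D\xi_j+\ell(\xi_j)|\le2Lh/\kappa,
\end{equation}
where $\ell$ is a fixed real--affine function and
$$
D=\sqrt{\kappa/N}\,F-D_1,\qquad D_1=V_SGV_S'^*.
$$
In the real case $G=G^\top$ and $V_S'^*=V_S^\top$, so $D=D^\top$. The definition of $\mathcal G_S$ gives
$$
c_0^2h\le\norm{D_1}_2\le c_0^{-2}h,\qquad\Lambda(D_1)\le K\eta h,
$$
$$
\sum_i|(D_1)_{ii}|^2\le\eta^2\norm{V_SG}_2^2\le K\eta^2h^2.
$$
The rank of $D_1$ is less than $\kappa$, hence $|\tr(D_1^*F^\circ)|\le\norm{F^\circ}\sqrt\kappa\norm{D_1}_2\le KLh^2$. Therefore
$$
|\tr(D_1^*D^\circ)|\ge\norm{D_1^\circ}_2^2-KL\sqrt{\kappa/N}\,h^2\ge ch^2
$$
for large $N$. So $\norm{D^\circ}_2\ge ch$, while $\Lambda(D^\circ)=o(h)$. Apply Lemma \ref{anti} to $D/\norm{D^\circ}_2$ with a fixed $t$, let $N\to\infty$, and then let $t\to0$. The conditional probability of \eqref{form} tends to zero, uniformly in $j$ and in the conditioning. With \eqref{dist} this ends the proof.
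\end{proof}

\section{Main results}

Let $\beta_0=\omega_{\mu_0}(0)$ and $\gamma_N=\omega_{\nu_N}(0)$. These are the GZNT of $-z+\hat\mu_0(z)$ and of $-z+\hat\nu_N(z)$, respectively.

\begin{thm}\label{main}
If {\rm(R0)--(R3)} hold, then
\begin{equation}\label{conv}
\max_{\beta\in\Sigma(X_N)}|\beta-\beta_0|\to0\quad\text{in probability}.
\end{equation}
If in addition $\beta_0\in\Comp^+$, then w.h.p.\ $X_N$ has exactly $\kappa$ eigenvalues in $\Comp^+$ and $N-\kappa$ real ones.

Conversely, if {\rm(R1)} holds and \eqref{conv} is true for $A_N=0$, $C_N=0$, then {\rm(R3)} holds.
\end{thm}

\begin{proof}
Fix $\delta\in(0,1]$ and put $z_\delta=\omega_{\mu_0}(2\ii\delta)$. Apply Proposition \ref{two} to $I_N$ and to $\delta(C_N-z_\delta)^{-1}$. Together with (R0) and (R2), this shows that the assumptions of Proposition \ref{onepoint} hold w.h.p.\ for $\mu=\mu_0$. So w.h.p.\ the maximum in \eqref{conv} is at most $K\delta^{1/3}$. As $\delta$ is arbitrary, \eqref{conv} follows. The second claim follows from \eqref{count}.

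Let now $A_N=0$ and $C_N=0$, so that $\beta_0=\ii$. Let $B_N^*B_Nu=\sigma^2u$ with $\norm u=1$ and $\sigma\ge0$. If $\sigma>0$, then $(u,B_Nu/(\ii\sigma))$ is a neutral eigenvector of $X_N$ for the eigenvalue $\ii\sigma$. If $\sigma=0$, then $(u,0)$ is a negative eigenvector for $0$. Thus $\ii\sigma\in\Sigma(X_N)$, and \eqref{conv} gives $\norm{B_N^*B_N-I_\kappa}\to0$ in probability. The diagonal entries yield the condition on the columns, and the rank yields $\kappa\le N$ for large $N$. If $\kappa/N$ had a positive limit along a subsequence, the eigenvalue distribution of $B_N^*B_N$ would tend to a nondegenerate Marchenko--Pastur law \cite[Chapter 3]{BS}. This is a contradiction.
\end{proof}

For $\kappa=1$ this is the main theorem of \cite{W}, without the independence of $A_N$. The next result needs no convergence assumption on $C_N$.

\begin{thm}\label{rate}
Assume {\rm(R1)} and $\E|x|^4<\infty$. There is a constant $K$, depending only on $\E|x|^4$, such that for all $N$, $\kappa$ and $\delta\in(0,1]$
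$$
\Prob\Big(\max_{\beta\in\Sigma(X_N)}|\beta-\gamma_N|>\frac{K\delta}{(\IM\gamma_N+\delta^{1/3})^2}\Big)\le\frac{K\kappa}{N\delta^2}+\Prob(\norm{A_N}>\delta).
$$
In particular, if $\kappa=o(N)$ and $\norm{A_N}=O_P(\sqrt{\kappa/N})$, then
$$
\max_{\beta\in\Sigma(X_N)}|\beta-\gamma_N|=O_P\big((\kappa/N)^{1/6}\big).
$$
If, moreover, $\IM\gamma_N\ge c>0$ w.h.p., then this maximum is $O_P(\sqrt{\kappa/N})$.
\end{thm}

\begin{proof}
We may assume $\kappa\le N\delta^2$. Condition on $C_N$, and put $z_\delta=\omega_{\nu_N}(2\ii\delta)$ and $F=(C_N-z_\delta)^{-1}$. However close $z_\delta$ is to the spectrum of $C_N$, we have
$$
\norm F_2^2=NJ_{\nu_N}(z_\delta)<N,\qquad\norm F\le(2\delta)^{-1}\le\sqrt{N/\kappa}.
$$
So both $F$ and $I_N$ satisfy \eqref{size}. By Lemma \ref{normZ}(i) with $t=\delta\sqrt{N/\kappa}$,
$$
\norm{B_N^*FB_N-\hat\nu_N(z_\delta)I_\kappa}\le\delta,\qquad\norm{B_N^*B_N-I_\kappa}\le\delta
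$$
outside an event of probability $K\kappa/(N\delta^2)$. Now apply Proposition \ref{onepoint} with $\mu=\nu_N$. For the last two claims take $\delta$ to be a large multiple of $\sqrt{\kappa/N}$.
\end{proof}

If $\beta_0\in\Comp^+$, then $J_{\mu_0}(\beta_0)=1$ by \eqref{im}. Hence
$$
\theta=\hat\mu_0'(\beta_0)
$$
satisfies $|\theta|\le1$, and $\theta\ne1$ by \eqref{re}.

\begin{thm}\label{ellipse}
Assume {\rm(R1)}, {\rm(R2)}, {\rm(R4)} and $\beta_0\in\Comp^+$. Let $B_N$ be independent of the pair $(A_N,C_N)$, and let $\sqrt{N/\kappa}\,A_N$ be $r$--semicircular for some $r\ge0$. Then w.h.p.\ $\Sigma(X_N)$ consists of $\kappa$ eigenvalues $\beta_1,\dots,\beta_\kappa\in\Comp^+$, counted with multiplicity. The points
$$
\zeta_j=(1-\theta)\sqrt{N/\kappa}\,(\beta_j-\gamma_N)
$$
have the following properties:
\begin{itemize}
\item[(i)] $\kappa^{-1}\sum_j\delta_{\zeta_j}$ tends to $\mathcal U(r^2+1,r^2+\theta)$ weakly in probability;
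\item[(ii)] the set $\{\zeta_1,\dots,\zeta_\kappa\}$ tends to $\mathcal E(r^2+1,r^2+\theta)$ in the Hausdorff distance, in probability.
\end{itemize}
\end{thm}

\begin{proof}
The assumptions imply (R0) and (R3), so the first claim follows from Theorem \ref{main}. Passing to subsequences on which the assumptions on $A_N,C_N$ hold almost surely, and conditioning, we may take these blocks deterministic. Write $\mathcal E$ and $\mathcal U$ for the limits in the statement. Since $\hat\nu_N\to\hat\mu_0$ locally uniformly in $\Comp^+$, Hurwitz's theorem gives $\gamma_N\to\beta_0$. By Theorem \ref{rate},
\begin{equation}\label{tight}
\max_j|\zeta_j|=O_P(1).
\end{equation}

Let $Q_N$ be the Schur complement \eqref{schur} of $X_N$. Put $R(z)=(C_N-z)^{-1}$, $\tilde A_N=\sqrt{N/\kappa}\,A_N$ and, with $z=\gamma_N+\sqrt{\kappa/N}\,\zeta/(1-\theta)$,
$$
Y_N(\zeta)=\sqrt{N/\kappa}\,Q_N(z)=\tilde A_N+Z(R(z))+\sqrt{N/\kappa}\,(\hat\nu_N(z)-z).
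$$
For large $N$ the zeros of $\det Y_N$ in a fixed disc are the points $\zeta_j$ lying in it. Since $\hat\nu_N(\gamma_N)=\gamma_N$, the last summand tends to $-\zeta$ locally uniformly. By Lemma \ref{normZ}(i), $\E\norm{Z(R(z))}\le K$ on a small circle around $\beta_0$. By Cauchy's formula the derivative of $Z(R(z))$ is $O_P(1)$ uniformly near $\beta_0$. Therefore, for every $L$,
\begin{equation}\label{lin}
\sup_{|\zeta|\le L}\norm{Y_N(\zeta)-(T_N-\zeta)}=o_P(1),\qquad T_N=\tilde A_N+Z(R(\beta_0)).
\end{equation}
Here $\norm{T_N}=O_P(1)$, and Proposition \ref{global} applies to $T_N$ with $v=r^2+1$ and $p=r^2+\theta$.

(i) Fix $\zeta$. By (a) and \eqref{lin}, the singular value distribution of $Y_N(\zeta)$ tends to $\varrho_\zeta$, and $\norm{Y_N(\zeta)}=O_P(1)$. Proposition \ref{small} applies to $Y_N(\zeta)$, because $\norm{R(z)}_2^2/N\to1$. It shows that w.h.p.
$$
\frac1\kappa\sum_{0\le k<\eps\kappa}\log^-s_{\kappa-k}(Y_N(\zeta))\le K\kappa^{-1/4}\log\kappa+\int_0^\eps\log^-(ct)\,dt,
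$$
where $\log^-=\max(-\log,0)$. The integral tends to zero with $\eps$. Hence
\begin{equation}\label{logdet}
\kappa^{-1}\log|\det Y_N(\zeta)|\to U(\zeta):=\int\log|w-\zeta|\,d\,\mathcal U(w)\quad\text{in probability}.
\end{equation}

Put $U_N(\zeta)=\kappa^{-1}\sum_j\log|\zeta-\zeta_j|$. For large $N$ the function $\kappa^{-1}\log|\det Y_N|-U_N$ extends harmonically to a neighborhood of the disc $|\zeta|\le L$. Suppose that $\norm{T_N}$, $\max|\zeta_j|$ and the supremum in \eqref{lin} are at most $L_0$, and that $L\ge4L_0$. On the circle $|\zeta|=L$ both terms equal $\log L+O(L_0/L)$. By the maximum principle their difference is $O(L_0/L)$ in the whole disc. Choosing first $L_0$ and then $L$ large, we infer from \eqref{tight}--\eqref{logdet} that $U_N(\zeta)\to U(\zeta)$ in probability for every $\zeta$.

On the event $\max|\zeta_j|\le L_0$ the functions $U_N$ are bounded in $L^2$ of any fixed disc by a deterministic constant. So pointwise convergence in probability implies convergence in $L^1_{\rm loc}$ in probability. Taking distributional Laplacians we obtain (i).

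(ii) The support of $\mathcal U$ is $\mathcal E$. So by (i), for each $\eps>0$, w.h.p.\ every point of $\mathcal E$ is within $\eps$ of some $\zeta_j$. Conversely, let $\mathcal K$ be a compact set disjoint from $\mathcal E$. The function $s_\kappa(T_N-\zeta)$ is $1$--Lipschitz in $\zeta$. By (b) and a finite covering, w.h.p.\ it is bounded below on $\mathcal K$ by a positive constant. By \eqref{lin}, w.h.p.\ no $\zeta_j$ lies in $\mathcal K$. Together with \eqref{tight} this proves (ii).
\end{proof}

\section{Two instances}

We first take a Wigner matrix. Let
\begin{equation}\label{XW}
X_N=N^{-1/2}H_N[w_{ij}]_{i,j=1}^{\kappa+N},
\end{equation}
where $w_{ij}=w_{ji}$ and the variables $w_{ij}$, $i\le j$, are independent copies of a real variable with mean zero, variance one and finite fourth moment.

\begin{thm}\label{wigner}
Let $X_N$ be given by \eqref{XW}, with $\kappa\to\infty$ and $\kappa=o(N)$. Then w.h.p.\ $X_N$ has exactly $\kappa$ eigenvalues $\beta_j$ in $\Comp^+$ and no real eigenvalue of nonpositive type. In probability, the points $\sqrt{N/\kappa}\,(\beta_j-\ii/\sqrt2)$ converge in the Hausdorff distance to the ellipse
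$$
\{\zeta\in\Comp:\ \tfrac12(\RE\zeta)^2+2(\IM\zeta)^2\le1\},
$$
and their empirical distribution converges weakly to the uniform law on it.
\end{thm}

\begin{proof}
A normalized Wigner matrix with finite fourth moment is $1$--semicircular \cite[Chapters 2 and 5]{BS}. So Theorem \ref{ellipse} applies with $r=1$ and $\hat\mu_0(z)=(-z+\sqrt{z^2-4})/2$. One computes $\beta_0=\ii/\sqrt2$ and $\theta=-1/3$. The set $(1-\theta)^{-1}\mathcal E(2,2/3)$ has the semiaxes $\sqrt2$ and $1/\sqrt2$.

It remains to replace $\gamma_N$ by $\beta_0$. The central limit theorem for analytic linear statistics \cite{BaiYao} gives $\hat\nu_N(\beta_0)-\hat\mu_0(\beta_0)=O_P(1/N)$. On the other hand,
$$
0=\hat\nu_N(\gamma_N)-\gamma_N=\hat\nu_N(\beta_0)-\hat\mu_0(\beta_0)+(\theta-1+o_P(1))(\gamma_N-\beta_0).
$$
Hence $\gamma_N-\beta_0=O_P(1/N)=o_P(\sqrt{\kappa/N})$.
\end{proof}

The second instance is a diagonal $C_N$, and it shows that the exponent $1/6$ in Theorem \ref{rate} cannot be increased. Let $N$ be even, let $x$ be a real standard Gaussian variable, and put
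$$
A_N=0,\qquad C_N=I_{N/2}\oplus(-I_{N/2}).
$$
Then $-z+\hat\nu_N(z)=z^3/(1-z^2)$, so that $\gamma_N=\beta_0=0$.

\begin{prop}\label{sharp}
In this instance let $1\le\kappa=o(N)$. For every $\eps>0$ there is $c>0$ such that, for all large even $N$,
$$
\Prob\Big(\max_{\beta\in\Sigma(X_N)}\IM\beta\ge c\,(\kappa/N)^{1/6}\Big)\ge1-\eps.
$$
\end{prop}

\begin{proof}
Put $\rho=(\kappa/N)^{1/6}$ and $z=\rho w$. Since $(C_N-z)^{-1}=(C_N+z)/(1-z^2)$,
$$
(1-z^2)Q_N(z)=\rho^3\big(w^3+\rho wZ(I_N)+Z(C_N)\big).
$$
Let $w_1,\dots,w_{3\kappa}$ be the eigenvalues of this cubic matrix polynomial. Every nonreal $w_l$ gives a pair of nonreal eigenvalues $\rho w_l$, $\rho\bar w_l$ of $X_N$. By Lemma \ref{normZ}(i), the companion matrix of the polynomial has norm $O_P(1)$ and is within $O_P(\rho)$ of
$$
L_0=\matp{0&I&0\\0&0&I\\-Z(C_N)&0&0}.
$$
We have $\tr L_0^2=0$ and $\tr L_0^6=3\tr Z(C_N)^2$. Thus $\max|w_l|=O_P(1)$ and
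$$
\frac1\kappa\sum w_l^2=o_P(1),\qquad\frac1\kappa\sum w_l^6=\frac3\kappa\tr Z(C_N)^2+o_P(1).
$$

The variable $\kappa^{-1}\tr Z(C_N)^2$ is bounded away from zero in probability. It suffices to check this along subsequences on which $\kappa$ is constant or tends to infinity. In the first case apply the central limit theorem to $Z(C_N)_{11}$. In the second, $Z(C_N)=(W_1-W_2)/\sqrt2$ in the notation of the proof of Proposition \ref{global}. This is within $o_P(1)$ of a GOE matrix, so the variable tends to $1$.

Finally,
$$
2\sum(\IM w_l)^2=\sum|w_l|^2-\RE\sum w_l^2\ge\frac{|\sum w_l^6|}{\max|w_l|^4}-\Big|\sum w_l^2\Big|.
$$
Dividing by $\kappa$, we see that $\max|\IM w_l|$ is bounded away from zero in probability.
\end{proof}

\end{document}
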